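\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Err}{\mathcal E}

\begin{document}

\begin{center}
{\LARGE\textbf{Discrete Extremes of Under-Reported Counts}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
The discrete generalized Pareto and generalized Zipf approximations to the tail of a count are justified by a domain of attraction assumption. We show that under-reporting can take the place of this assumption. If events are missed independently with a fixed positive probability, and the reported count $X$ satisfies $Ee^{c\sqrt X}<\infty$ for all $c$, then its exceedances are asymptotically geometric at almost all levels. The moment condition is sharp. We also determine how far beyond the data such a tail can be estimated with vanishing relative error. Suppose that $-\log P(X\geq u)$ is of order $u^\beta$, $1/2<\beta\leq1$, and that the hazard rate stays away from one. For almost all sample sizes $n$, a geometric fit reaches probabilities $e^{-d}/n$ with $d=o\{(\log n)^{1-1/(2\beta)}\}$, and in general no Pareto or Zipf fit goes further. A polynomial correction reaches $d=o\{(\log n)^{2-1/\beta}\}$, which is optimal among all estimators.
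\end{quote}

\section{Introduction}

Estimating the probability of a value larger than any yet observed requires an assumption that links the unseen part of a distribution to the data. Let $X$ take values in $\mathbb N_0=\{0,1,\ldots\}$ and have unbounded support. Hitz, Davis and Samorodnitsky (2017), building on Anderson (1970) and Shimura (2012), assume that $X$ is in the discrete maximum domain of attraction $\text{D-MDA}_\xi$. This means that $X$ is distributed as $\lfloor Y\rfloor$ for some $Y$ in the maximum domain of attraction with shape $\xi\geq0$. They approximate the law of $X-u\mid X\geq u$ by the discrete generalized Pareto distribution (D-GPD), which gives mass
\[
(1+\xi k/\sigma)^{-1/\xi}
\]
to $\{k,k+1,\ldots\}$. A similar assumption on the probability mass function leads them to the generalized Zipf distribution (GZD), whose mass at $k$ is proportional to $(1+\xi k/\sigma)^{-1/\xi-1}$. Both families reduce to the geometric distribution when $\xi=0$.

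Two of their applications concern counts that are naturally incomplete: a tornado may go unrecorded, and a corpus is only a sample of the language in use. The simplest model for this is binomial thinning (Steutel and van Harn, 1979). There is a true count $N$, and one observes
\begin{equation}\label{eq:model}
X=p\circ N=\sum_{i=1}^N I_i,\qquad 0<p<1,\quad q=1-p,
\end{equation}
where the $I_i$ are independent Bernoulli variables with mean $p$, independent of $N$. We ask the following question. \emph{If a count is under-reported, is a domain of attraction still needed in order to extrapolate its tail?} For light tails the answer is no, provided that one sets aside a negligible set of sample sizes.

Throughout, $N$ is arbitrary with unbounded support, and $p$ is unknown. The model covers random and unequal reporting probabilities $p_i\leq p$, which may depend on $N$, as long as the reports are conditionally independent: first keep event $i$ with probability $p_i/p$, and then thin. It also covers every mixed Poisson distribution, since a Poisson count with random mean $\Theta$ is the thinning of one with mean $\Theta/p$.

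We write
\[
S(u)=P(X\geq u)=e^{-H(u)},\qquad h_u=P(X=u\mid X\geq u),\qquad \lambda_u=H(u+1)-H(u),
\]
so that $0<h_u=1-e^{-\lambda_u}<1$. The threshold at level $t\geq0$ is
\[
U(t)=\max\{u\in\mathbb N_0:H(u)\leq t\}.
\]
Thus $U(\log n)$ marks the edge of a sample of size $n$. We say that a limit holds \emph{for almost all $n$} if it holds along a set $A$ of logarithmic density one, that is, with $\sum_{n\in A,\,n\leq L}n^{-1}\sim\log L$. The set may depend on the law of $X$. For an estimator $\tilde S$ based on $n$ independent copies of $X$, the relative error up to \emph{depth} $d$ is
\[
\Err_n(\tilde S,d)=\sup\left\{\left|\frac{\tilde S(v)}{S(v)}-1\right|:\ v\in\mathbb N_0,\ S(v)\geq\frac{e^{-d}}n\right\}.
\]
When $d\to\infty$, this involves events that are unlikely to occur even once in the sample.

The closest earlier results transfer tail regularity from a mixing distribution to the corresponding Poisson mixture (Perline, 1998; Valiquette et al., 2023). They assume a domain of attraction for the latent variable, whereas here the regularity is produced by the sampling. The tail $e^{-\sqrt u}$ already appears in that work, and in Asmussen, Kl\"uppelberg and Sigman (1999), as the boundary at which Poisson noise begins to alter a tail. The range of validity of extreme value extrapolation has been studied under regular variation and smoothness hypotheses by Smith and Weissman (1987) and Albert, Dutfoy and Girard (2020). Under a different regular variation hypothesis, de Valk (2016) reaches probabilities $n^{-\tau}$, $\tau>1$, with errors measured on a logarithmic scale. We know of no earlier result that obtains relative consistency beyond the data from thinning in place of such hypotheses.

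In Section 2, we show that the exceedances of $U(\log n)$ are asymptotically geometric in total variation, for almost all $n$, as soon as
\begin{equation}\label{eq:moment}
Ee^{c\sqrt X}<\infty\quad\text{for every }c>0
\end{equation}
(Theorem \ref{thm:geom}). Under this condition
\[
R_n=\frac{\log n}{\sqrt{U(\log n)}}\longrightarrow\infty .
\]
If also $\sup_uh_u<1$, then for almost all $n$ a geometric fit is consistent up to depth $o(R_n)$, and an explicit polynomial correction of it is consistent up to depth $o(R_n^2)$ (Theorem \ref{thm:main}). With a finite exponential moment, the latter covers probabilities $n^{-1-\epsilon_n}$ for any prescribed $\epsilon_n\to0$.

In Section 3, we show that these results are sharp. For log-tails of power order, no estimator reaches a depth of order $R_n^2$ (Theorem \ref{thm:lower}). No D-GPD or GZD fit reaches a depth of order $R_n$, and no fixed $c$ suffices in \eqref{eq:moment} (Theorem \ref{thm:param}). We also show that the assumption $X\in\text{D-MDA}_0$, in place of \eqref{eq:model}, guarantees no prescribed depth tending to infinity (Proposition \ref{pro:mda}).

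\section{Theoretical Results}

We begin with a constraint that thinning places on the hazard rate. Let $G(m)=P(N\geq m)$, and let $\tau_u$ be the index of the $u$th success among $I_1,I_2,\ldots$. Since $X\geq u$ if and only if $N\geq\tau_u$, we have for $u\geq1$
\begin{equation}\label{eq:rep}
S(u)=EG(\tau_u)=\sum_{m\geq u}G(m)K_m(u),\qquad K_m(u)=\binom{m-1}{u-1}p^uq^{m-u}.
\end{equation}
The kernel satisfies
\begin{equation}\label{eq:ratio}
K_m(u+1)=\frac{p(m-u)}{qu}K_m(u),\qquad m\geq u.
\end{equation}
The first lemma is a version, for survival functions, of the identity of Robbins (1956) and the monotonicity of posterior means. Related semi-log-convexity bounds for the $M/M/\infty$ queue were proved by Gozlan et al.\ (2019).

\begin{lemma}\label{le:mono}
The sequence $u(1-qh_u)$ is nondecreasing. Consequently, for $u\geq1$,
\begin{equation}\label{eq:oneside}
h_{u+1}-h_u\leq\frac1{q(u+1)},\qquad h_u^2\leq\frac{8H(u+1)}{qu}.
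\end{equation}
\end{lemma}

\begin{proof}
For $u\geq1$, let $M_u$ take the value $m\geq u$ with probability $G(m)K_m(u)/S(u)$. By \eqref{eq:ratio}, $1-h_u=pE(M_u-u)/(qu)$, that is, $u(1-qh_u)=pEM_u$. Also by \eqref{eq:ratio}, the law of $M_{u+1}$ is that of $M_u$ reweighted by $m-u$. Hence
\[
EM_{u+1}-EM_u=\frac{\operatorname{Var}M_u}{E(M_u-u)}\geq0 .
\]
Rearranging gives $q(u+1)(h_{u+1}-h_u)\leq1-qh_u\leq1$.

Monotonicity also gives $qv(h_u-h_v)\leq u-v$ for $v\leq u$. Thus $h_v\geq h_u/2$ whenever $0\leq u-v\leq quh_u/4$. There are at least $quh_u/4$ such integers $v$, so $H(u+1)\geq\sum_{v\leq u}h_v\geq quh_u^2/8$.
\end{proof}

The hazard rate may fall abruptly, but it can only rise slowly, so abrupt falls must be rare. To quantify this, define for $u\geq1$
\[
\kappa_u=\max\left\{\frac1u,\ \sup_{v\neq u}\frac{|h_v-h_u|}{|v-u|}\right\},\qquad r_u=\frac{\kappa_u}{h_u^2}.
\]
The quantity $r_u$ plays the role of the derivative of the reciprocal hazard rate in the von Mises condition. It need not tend to zero, but it obeys the following bound for every law of $N$.

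\begin{proposition}\label{pro:weak}
For all integers $L\geq1$ and all $\delta>0$,
\[
\sum_{u=1}^Lh_u1_{\{r_u>\delta\}}\leq62\sqrt{\frac{L}{q\delta}} .
\]
\end{proposition}

\begin{proof}
We first use the Hardy--Littlewood covering argument to show that, for integers $J\geq1$ and $\alpha>0$,
\begin{equation}\label{eq:count}
\#\{u\in[J,2J):\kappa_u>\alpha\}\leq\frac{20}{q\alpha}.
\end{equation}
This is trivial if $\alpha<2/J$. Otherwise, each $u$ counted in \eqref{eq:count} has a partner $v\neq u$ with $|h_v-h_u|>\alpha|v-u|$. Necessarily $|v-u|<J/2$, so the closed interval joining $u$ and $v$ lies in $(J/2,5J/2)$. By \eqref{eq:oneside}, the positive increments of $h$ on the latter range sum to at most $q^{-1}\log5$. The total variation of $h$ there is therefore at most $1+2q^{-1}\log5\leq5/q$.

Choose a minimal subfamily of these intervals with the same union. No point belongs to three of its members. A member of length $\ell$ carries variation greater than $\alpha\ell$, so the lengths sum to at most $10/(q\alpha)$. Such a member contains at most $2\ell$ integers, which proves \eqref{eq:count}.

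Now let $\eta>0$, and split the integers of $[J,2J)$ according to whether $h_u\leq\eta$ or $2^i\eta<h_u\leq2^{i+1}\eta$ for some $i\geq0$. By \eqref{eq:count},
\[
\sum_{J\leq u<2J}h_u1_{\{r_u>\delta\}}\leq J\eta+\sum_{i\geq0}2^{i+1}\eta\,\frac{20}{q\delta4^i\eta^2}=J\eta+\frac{80}{q\delta\eta}.
\]
The minimum over $\eta$ is less than $18\sqrt{J/(q\delta)}$. Summing over $J=1,2,4,\ldots$ with $J\leq L$ completes the proof.
\end{proof}

Let $\Delta(u)$ be the total variation distance between the law of $X-u\mid X\geq u$ and the geometric law with masses $h_u(1-h_u)^k$. The latter is the D-GPD, and also the GZD, with $\xi=0$ and $\sigma=1/\lambda_u$.

Two elementary facts allow us to pass from levels to sample sizes. First, $U(\log n)=u$ exactly when $e^{H(u)}\leq n<e^{H(u+1)}$, and the sum of $1/n$ over these $n$ is at most $\lambda_u+S(u)$. Hence, for $f:\mathbb N_0\to[0,1]$,
\begin{equation}\label{eq:transfer}
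\sum_{n\leq L}\frac{f(U(\log n))}n\leq1+EX+\sum_{u\leq U(\log L)}\lambda_uf(u).
\end{equation}
Second, if $y_n\geq0$ and $\{n:y_n>\epsilon\}$ has logarithmic density zero for every $\epsilon>0$, then the usual diagonal argument shows that $y_n\to0$ for almost all $n$.

\begin{theorem}\label{thm:geom}
For every count of the form \eqref{eq:model} and every $T>0$,
\[
\int_0^T\Delta(U(t))\,dt\leq1+124\sqrt{U(T)/q}.
\]
If \eqref{eq:moment} holds, the right-hand side is $o(T)$, and $\Delta(U(\log n))\to0$ for almost all $n$.
\end{theorem}

\begin{proof}
Take independent uniform variables $V_0,V_1,\ldots$ on $[0,1]$. The two laws in question are those of $\min\{j:V_j\leq h_{u+j}\}$ and $\min\{j:V_j\leq h_u\}$. These variables differ only if, for some $j\geq1$, all of $V_0,\ldots,V_{j-1}$ exceed $h_u$ and $V_j$ lies between $h_u$ and $h_{u+j}$. Thus $\Delta(u)\leq1-h_u$ and, for $u\geq1$,
\[
\Delta(u)\leq\sum_{j\geq1}(1-h_u)^jj\kappa_u=(1-h_u)r_u .
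\]
Since $\lambda_u(1-h_u)\leq h_u$, Proposition \ref{pro:weak} yields
\begin{equation}\label{eq:sumDelta}
\sum_{u=0}^L\lambda_u\Delta(u)\leq1+\sum_{u=1}^Lh_u\min(1,r_u)\leq1+\int_0^162\sqrt{\frac L{q\delta}}\,d\delta=1+124\sqrt{L/q}.
\end{equation}
The set $\{t:U(t)=u\}$ has length $\lambda_u$, which gives the first claim.

Under \eqref{eq:moment}, Markov's inequality gives $c\sqrt{U(T)}\leq T+\log Ee^{c\sqrt X}$ for every $c$, so $U(T)=o(T^2)$. The last claim follows from \eqref{eq:transfer} and \eqref{eq:sumDelta}.
\end{proof}

We now turn to estimation, and assume for the rest of this section that
\begin{equation}\label{eq:hazard}
\Lambda=\sup_u\lambda_u<\infty,\qquad\text{or equivalently}\qquad\sup_uh_u<1 .
\end{equation}
This excludes tails as light as that of the Poisson distribution. By \eqref{eq:oneside}, it is automatic if $\limsup H(u)/u<q/8$. It also holds if the hazard rate of $N$ stays away from one, since $S(u+1)\geq pEG(\tau_u+1)$. Under \eqref{eq:hazard} we have $h_u\leq\lambda_u\leq e^\Lambda h_u$ and $|\lambda_v-\lambda_u|\leq e^\Lambda|h_v-h_u|$. Summing the last inequality gives
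\begin{equation}\label{eq:local}
|H(v)-H(u)-\lambda_u(v-u)|\leq e^\Lambda\kappa_u(v-u)^2,\qquad u\geq1,\ v\geq0 .
\end{equation}

The estimators depend on one positive integer $d$, the desired depth. Let $\hat S(v)$ be the proportion of observations that are at least $v$. Let $w$ and $w'$ be the $\lceil e^{6d}\rceil$th and $\lceil e^{12d}\rceil$th largest observations, and put
\[
\hat\lambda=\frac{\log\hat S(w')-\log\hat S(w)}{w-w'},\qquad b=\left\lceil\frac{w-w'}d\right\rceil .
\]
Let $Q_k$ be the polynomial of degree at most $k$ such that
\[
Q_k(-i)=e^{-\hat\lambda ib}\,\hat S(w-ib),\qquad i=0,\ldots,k,
\]
and define
\begin{equation}\label{eq:est}
\tilde S_k(v)=
\begin{cases}
\hat S(v),&v\leq w,\\[2pt]
e^{-\hat\lambda(v-w)}\,Q_k\!\left(\dfrac{v-w}b\right),&v>w.
\end{cases}
\end{equation}
If $e^{12d}>n$ or $w=w'$, set $\tilde S_k=\hat S$. The estimator $\tilde S_0$ is a geometric fit above the threshold $w$, and $\tilde S_d$ is its polynomial correction. Neither uses $p$.

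\begin{theorem}\label{thm:main}
Let $X$ satisfy \eqref{eq:model} and \eqref{eq:hazard}, and let $d=d_n\to\infty$ be a nondecreasing sequence of positive integers.
\begin{enumerate}
\item[(i)] If $d_n=o(R_n)$, then $\Err_n(\tilde S_0,d_n)\to0$ in probability for almost all $n$.
\item[(ii)] If $d_n=o(R_n^2)$, then $P\{\Err_n(\tilde S_{d_n},d_n)>e^{-d_n/3}\}\to0$ for almost all $n$.
\end{enumerate}
\end{theorem}

At the depths allowed in (ii), the right-hand side of \eqref{eq:local} may diverge, so that the tail is no longer close to a geometric one. The next lemma shows that it is still exponentially close to an analytic function of controlled growth. We can then balance interpolation error against amplified noise, a principle studied for deterministic perturbations by Demanet and Townsend (2019).

\begin{lemma}\label{le:analytic}
Suppose that $u\to\infty$ and $d\to\infty$ along a sequence with $dr_u\to0$. Write $\lambda=\lambda_u$ and $W=(70+10\Lambda)d/\lambda$. Then $W=o(u)$ and
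\begin{equation}\label{eq:rough}
S(v)=S(u)e^{-\lambda(v-u)+o(d)}\quad\text{uniformly over integers }|v-u|\leq W+1 .
\end{equation}
Moreover, there is eventually an analytic function $F$ on the disc $|z-u|<W$ such that, uniformly over integers $v$ and complex $z$ in this disc,
\begin{equation}\label{eq:F}
\left|\frac{F(v)}{S(v)}-1\right|\leq e^{-3d},\qquad |F(z)|\leq S(u)e^{-\lambda(\operatorname{Re}z-u)+o(d)} .
\end{equation}
\end{lemma}

\begin{proof}
We have $1/u\leq\kappa_u\leq r_u\lambda^2$ and $\lambda\leq\Lambda$. Therefore
\[
d=o(u),\qquad W=o(u),\qquad W^2/u\leq\kappa_uW^2=o(d),
\]
and \eqref{eq:rough} follows from \eqref{eq:local}.

Fix $c\in(0,1/2)$ with $q/(4pc)\geq e^{\Lambda+1}$, and take $u$ so large that $W+1\leq cu/2$. Define
\[
K_m(z)=\frac{\Gamma(m)\,p^zq^{m-z}}{\Gamma(z)\Gamma(m-z+1)},\qquad F(z)=\sum_{m\geq(1+c)u}G(m)K_m(z).
\]
Let $v$ be an integer in the disc and let $j=\lfloor cu/2\rfloor$. If $v-j\leq l<v\leq m<(1+c)u$, then $l\geq u/2$ and $m-l\leq2cu$. By \eqref{eq:ratio}, $K_m(l)\geq e^{\Lambda+1}K_m(l+1)$. Applying this $j$ times to each term of \eqref{eq:rep} omitted from $F$, we obtain
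\[
0\leq S(v)-F(v)\leq e^{-(\Lambda+1)j}S(v-j)\leq e^{-j}S(v).
\]
Eventually $j\geq3d$, which gives the first bound in \eqref{eq:F}.

For the second, let $\psi_1(x)=(\log\Gamma)''(x)=\sum_{l\geq0}(x+l)^{-2}$. For real $x$ with $|x-u|\leq W+1$ and for $m\geq(1+c)u$, both $x$ and $m-x+1$ are at least $cu/2$. Hence
\[
0\leq-(\log K_m)''(x)=\psi_1(x)+\psi_1(m-x+1)\leq C/u,
\]
where $C$ depends only on $c$. Comparing $\log K_m$ with its chord between consecutive integers gives, for $|x-u|<W$,
\[
K_m(x)\leq e^{C/u}\{K_m(\lfloor x\rfloor)+K_m(\lfloor x\rfloor+1)\}.
\]
The product formula for the gamma function gives, for $x>0$,
\[
\left|\frac{\Gamma(x)}{\Gamma(x+\mathrm iy)}\right|^2=\prod_{l\geq0}\left(1+\frac{y^2}{(x+l)^2}\right)\leq e^{y^2\psi_1(x)},
\]
so that $|K_m(x+\mathrm iy)|\leq e^{Cy^2/u}K_m(x)$ in the disc. The series defining $F$ therefore converges uniformly there, and
\[
|F(x+\mathrm iy)|\leq2e^{C(1+W^2)/u}S(\lfloor x\rfloor).
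\]
We conclude by \eqref{eq:rough} and $W^2/u=o(d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the sample sizes.} Put $s_n=d_n^2$ in case (i) and $s_n=d_n$ in case (ii), so that $s_n=o(R_n^2)$. In particular $R_n\to\infty$. Thus $U(t)=o(t^2)$, $H(u)/\sqrt u\to\infty$ and $EX<\infty$. Fix $\epsilon>0$, and ignore the finitely many $n$ with $U(\log n)=0$. Since $s_n$ is nondecreasing, \eqref{eq:transfer} and Proposition \ref{pro:weak} with $\delta=\epsilon/s_L$ give
\[
\sum_{n\leq L}\frac1n1_{\{s_nr_{U(\log n)}>\epsilon\}}\leq O(1)+62e^\Lambda\sqrt{\frac{s_LU(\log L)}{q\epsilon}}=o(\log L).
\]
Hence $s_nr_{U(\log n)}\to0$ along a set of logarithmic density one. We work along this set, and write $u=U(\log n)$ and $\lambda=\lambda_u$. Lemma \ref{le:analytic} applies in both cases, and $1\leq nS(u)\leq e^\Lambda$.

\emph{Step 2: the empirical quantities.} The sequence $\hat S(v)/S(v)$, $v=0,1,\ldots$, is a martingale with mean one and variance at most $1/\{nS(v)\}$. Fix $\gamma\in(0,13]$ and put $v_\gamma=\lfloor u-\gamma d/\lambda\rfloor$. By \eqref{eq:rough}, $nS(v_\gamma)=e^{\gamma d+o(d)}$. In particular $n>e^{12d}$ eventually. Doob's inequality gives
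\[
\max_{v\leq v_\gamma}\left|\frac{\hat S(v)}{S(v)}-1\right|=O_P\bigl(e^{-\gamma d/2+o(d)}\bigr),
\]
so $n\hat S(v_\gamma)=e^{\gamma d+o_P(d)}$. Taking $\gamma$ on either side of $6$ and of $12$, we find
\begin{equation}\label{eq:w}
\frac{\lambda(u-w)}d=6+o_P(1),\quad\frac{\lambda(u-w')}d=12+o_P(1),\quad 6-o_P(1)\leq\lambda b\leq6+\Lambda+o_P(1).
\end{equation}
Taking $\gamma=5.9$ shows that, with probability tending to one,
\begin{equation}\label{eq:noise}
\max_{v\leq w}\left|\frac{\hat S(v)}{S(v)}-1\right|\leq e^{-2.9d}.
\end{equation}
From \eqref{eq:local}, \eqref{eq:w} and \eqref{eq:noise}, $(\hat\lambda-\lambda)(w-w')=O_P(d^2r_u)+o_P(1)$. Hence
\begin{equation}\label{eq:slope}
d\,(\hat\lambda/\lambda-1)=O_P(d^2r_u)+o_P(1)=o_P(d).
\end{equation}

By \eqref{eq:noise}, it remains to consider $v>w$ with $S(v)\geq e^{-d}/n$. By \eqref{eq:rough} and the monotonicity of $S$, these $v$ satisfy $\lambda(v-u)\leq d+o(d)$. Therefore $(v-w)/b\leq\{7/6+o_P(1)\}d$. With probability tending to one, they all satisfy
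\begin{equation}\label{eq:x}
0<x\leq1.2d,\qquad\text{where }x=(v-w)/b .
\end{equation}

\emph{Step 3: the geometric fit.} Uniformly over these $v$, \eqref{eq:local}, \eqref{eq:noise} and \eqref{eq:slope} give
\[
\log\frac{\tilde S_0(v)}{S(v)}=\log\frac{\hat S(w)}{S(w)}+H(v)-H(w)-\hat\lambda(v-w)=O_P(d^2r_u)+o_P(1).
\]
This proves (i).

\emph{Step 4: the polynomial correction.} By \eqref{eq:w}, with probability tending to one, $w+bz$ lies in the disc of Lemma \ref{le:analytic} for all $|z|\leq10d$. For such $z$, and for integers $v$ in that disc, put
\[
f(z)=e^{\hat\lambda bz}\,\frac{F(w+bz)}{S(w)},\qquad g(v)=e^{\hat\lambda(v-w)}\,\frac{S(v)}{S(w)} .
\]
By Lemma \ref{le:analytic} and \eqref{eq:slope}, we have uniformly
\begin{equation}\label{eq:fg}
|f(z)|\leq e^{o_P(d)},\qquad g(v)=e^{o_P(d)},\qquad\left|f\!\left(\frac{v-w}b\right)-g(v)\right|\leq e^{-3d+o_P(d)}.
\end{equation}
Let $\Pi$ be the polynomial of degree at most $d$ that interpolates $f$ at $0,-1,\ldots,-d$. For $x$ as in \eqref{eq:x}, Hermite's remainder formula gives
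\begin{align*}
|f(x)-\Pi(x)|&=\left|\frac1{2\pi\mathrm i}\oint_{|z|=10d}\frac{f(z)}{z-x}\prod_{l=0}^d\frac{x+l}{z+l}\,dz\right|\\
&\leq\frac{10}{8.8}\left(\frac{2.2}9\right)^{d+1}e^{o_P(d)}\leq e^{-d+o_P(d)}.
\end{align*}
At the node $-i$, the polynomial $Q_d/S(w)$ equals $g(w-ib)\hat S(w-ib)/S(w-ib)$. By \eqref{eq:noise} and \eqref{eq:fg}, it differs there from $\Pi$ by at most $e^{-2.9d+o_P(d)}$. The absolute values at $x$ of the Lagrange basis polynomials sum to at most
\[
\sum_{i=0}^d\frac{(x+d)^d}{i!\,(d-i)!}\leq\frac{(4.4d)^d}{d!}\leq(4.4e)^d\leq e^{2.5d}.
\]
Thus $|Q_d(x)/S(w)-\Pi(x)|\leq e^{-0.4d+o_P(d)}$. Combining these bounds, uniformly over the remaining $v$,
\[
\left|\frac{\tilde S_d(v)}{S(v)}-1\right|=\frac{|Q_d(x)/S(w)-g(v)|}{g(v)}\leq e^{-0.4d+o_P(d)},
\]
which proves (ii).
\end{proof}

\begin{example}\label{ex:class}
For $1/2<\beta\leq1$, let $\mathcal C_\beta(p)$ be the class of counts $X=p\circ N$ that satisfy \eqref{eq:hazard} and $H(u)\asymp u^\beta$. Here $\asymp$ means that the ratio eventually lies between two positive constants; it need not converge. When $\beta<1$, condition \eqref{eq:hazard} is automatic. On this class $U(t)\asymp t^{1/\beta}$, so the two depths in Theorem \ref{thm:main} are
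\[
d_n=o\bigl\{(\log n)^{1-1/(2\beta)}\bigr\}\qquad\text{and}\qquad d_n=o\bigl\{(\log n)^{2-1/\beta}\bigr\}.
\]
Only the upper bound on $U$ is used. These depths are therefore attained whenever \eqref{eq:hazard} holds and $E\exp(cX^\beta)<\infty$ for some $c>0$. The order of the log-tail can be read from the true count, because \eqref{eq:rep}, $E\tau_u=u/p$ and Markov's inequality give
\begin{equation}\label{eq:compare}
\tfrac12G(\lceil2u/p\rceil)\leq S(u)\leq G(u).
\end{equation}
\end{example}

\section{Optimality Results}

We now show that neither depth in Example \ref{ex:class} can be improved, and that the same is true of the moment condition \eqref{eq:moment}. The value of $p\in(0,1)$ is fixed, and the estimators may use it.

\subsection{Arbitrary Estimators}

We say that a sequence of estimators $\tilde S$ \emph{fails at depth $d_n$} for $X$ if
\[
\limsup_{L\to\infty}\frac1{\log L}\sum_{n\leq L}\frac1nP\{\Err_n(\tilde S,d_n)>1/4\}>0 .
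\]
This rules out consistency for almost all $n$. To obtain failure for one fixed distribution, we randomize infinitely many two-point comparisons, a device familiar from individual lower bounds in learning theory (Antos and Lugosi, 1998).

\begin{theorem}\label{thm:lower}
Let $1/2<\beta\leq1$ and $c>0$. Every sequence of estimators fails at depth $d_n=c(\log n)^{2-1/\beta}$ for some $X\in\mathcal C_\beta(p)$.
\end{theorem}

\begin{proof}
Put $a=p^2q/40$, $m_{j+1}=m_j+\lceil m_j^\beta\rceil$ and $t_j=am_j^\beta$. Then $m_j\leq2m_{j-1}$ and
\[
t_j-t_{j-1}\asymp m_j^{2\beta-1}\asymp t_{j-1}^{2-1/\beta}\longrightarrow\infty .
\]
Choose the integer $m_0$ so large that all these differences exceed $\log2$. For $\omega\in\{1,2\}^{\mathbb N}$, define a law of $N$ on $\{m_0,m_1,\ldots\}$ by $G(m)=1$ for $m\leq m_0$ and
\[
G(m)=\omega_je^{-t_j},\qquad m_{j-1}<m\leq m_j,\quad j\geq1 .
\]
By \eqref{eq:compare}, $H(u)\asymp u^\beta$ and $\limsup H(u)/u\leq4a/p<q/8$. Hence $X\in\mathcal C_\beta(p)$ for every $\omega$.

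Let $v_j=\lceil p(m_{j-1}+m_j)/2\rceil$. We claim that, uniformly in $\omega$,
\begin{equation}\label{eq:plateau}
S(v_j)=\{\omega_j+o(1)\}e^{-t_j}.
\end{equation}
Since $(m_j-m_{j-1})/\sqrt{m_j}\to\infty$, we have $P(p\circ m_j\geq v_j)\to1$. The event $\{N\geq m_j\}$ therefore contributes $\{\omega_j+o(1)\}e^{-t_j}$ to $S(v_j)$.

For $i<j$, put $D=m_j-m_i\geq m_j^\beta/2$. Then $v_j-pm_i\geq pD/2$ and
\[
t_j-t_i\leq am_j^{\beta-1}D\leq2aD^2/m_j\leq p^2D^2/(4m_j).
\]
Also $P(N=m_i)\leq Ce^{-t_i}$, with $C$ independent of $i$ and $\omega$. Hoeffding's inequality, $P(p\circ m\geq pm+s)\leq e^{-2s^2/m}$, now gives
\[
P(N=m_i,\,X\geq v_j)\leq Ce^{-t_i-p^2D^2/(2m_j)}\leq Ce^{-t_j}\exp\bigl(-p^2m_j^{2\beta-1}/16\bigr).
\]
There are $j\leq m_j$ such terms, so their sum is $o(e^{-t_j})$. This proves \eqref{eq:plateau}.

Put $\gamma_j=\theta(t_j-t_{j-1})$, where $\theta\in(0,1/2)$ is so small that $2\gamma_j+1\leq ct_{j-1}^{2-1/\beta}$ for large $j$. Consider the sample sizes with
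\begin{equation}\label{eq:badn}
t_j-2\gamma_j\leq\log n\leq t_j-\gamma_j .
\end{equation}
For large $j$ they satisfy $S(v_j)\geq e^{-d_n}/n$. Changing $\omega_j$ moves mass $e^{-t_j}$ between two atoms of $N$. It thus changes the law of the sample by at most $ne^{-t_j}\leq e^{-\gamma_j}$ in total variation. By \eqref{eq:plateau}, for large $j$ no number is within relative error $1/4$ of both values of $S(v_j)$. The two probabilities of $\{\Err_n(\tilde S,d_n)>1/4\}$ therefore sum to at least $1-e^{-\gamma_j}$.

Let the $\omega_j$ be independent and uniform on $\{1,2\}$. The sum of $1/n$ over \eqref{eq:badn} is $\gamma_j+o(1)$. It follows that the bounded random variables
\[
\frac1{t_j}\sum_{n\leq e^{t_j}}\frac1nP_\omega\{\Err_n(\tilde S,d_n)>1/4\}
\]
have expectation at least $\theta/2-o(1)$. By the reverse Fatou lemma, their upper limit is positive for some $\omega$.
\end{proof}

The same distributions show that exceptional sample sizes are unavoidable in Theorem \ref{thm:geom}. At thresholds $pm_j+O(\sqrt{m_j})$, the atoms of $N$ other than $m_j$ contribute $o(e^{-t_j})$ to $S$. Take $n=\lceil2/G(m_j)\rceil$. The central limit theorem gives $U(\log n)=pm_j+o(\sqrt{m_j})$, and the exceedances of this threshold, divided by $\sqrt{pqm_j}$, converge to a half-normal law. In particular, these counts belong to no discrete domain of attraction, although Theorems \ref{thm:geom} and \ref{thm:main} apply to them.

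For comparison, we record what happens when \eqref{eq:model} is replaced by the domain of attraction assumption. The result expresses the familiar fact that convergence in a domain of attraction can be arbitrarily slow.

\begin{proposition}\label{pro:mda}
Let $1/2<\beta\leq1$ and let $d_n\to\infty$. Every sequence of estimators fails at depth $d_n$ for some $X\in\text{\rm D-MDA}_0$ that satisfies \eqref{eq:hazard} and $H(u)=u^\beta+O(1)$.
\end{proposition}

\begin{proof}
Let $\varphi\geq0$ be smooth and supported in $[0,1]$, with $\varphi(1/2)=\log2$. Choose $0<t_1<t_2<\cdots$ with gaps $\ell_j=t_{j+1}-t_j\geq2\max|\varphi'|$. Let the gaps tend to infinity so slowly that, for large $j$, $t_{j+1}-t_{j-2}\leq d_n$ whenever $\log n\geq t_{j-2}$. For $\omega\in\{0,1\}^{\mathbb N}$, put
\[
\Phi(t)=t+\sum_j\omega_j\varphi\!\left(\frac{t-t_j}{\ell_j}\right),\qquad P(Y\geq y)=e^{-\Phi(y^\beta)},\qquad X=\lfloor Y\rfloor .
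\]
We have $1/2\leq\Phi'\leq3/2$ and $\Phi'(t)\to1$. Hence $P(Y\geq y+sy^{1-\beta}/\beta)/P(Y\geq y)\to e^{-s}$, and $X$ has the stated properties.

Let $t_{j-2}\leq\log n<t_{j-1}$ and $v_j=\lceil(t_j+\ell_j/2)^{1/\beta}\rceil$. For large $j$, $S(v_j)\geq e^{-t_{j+1}}\geq e^{-d_n}/n$. Changing $\omega_j$ changes $S(v_j)$ by a factor $2+o(1)$. It changes the law of the sample by at most $ne^{-t_j}\leq e^{-\ell_{j-1}}$ in total variation. We conclude by averaging over $\omega$, as in the proof of Theorem \ref{thm:lower}.
\end{proof}

\subsection{Pareto and Zipf Fits}

The survival function of a D-GPD is log-convex if $\xi\geq0$, and log-concave if the family is extended to $\xi<0$. The same holds for a continuous generalized Pareto fit with any continuity correction. The survival function of a GZD is log-convex, being a sum of log-convex sequences. None of these can follow a tail whose logarithm oscillates, and the next lemma shows that oscillations of wavelength $\sqrt u$ survive thinning.

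\begin{lemma}\label{le:osc}
Let $1/2\leq\beta\leq1$ and $a,B>0$, with $a\geq B$ if $\beta=1/2$. Let $N$ satisfy
\[
G(m)=e^{-am^\beta}\left\{1+\tfrac12\cos(B\sqrt m)\right\}
\]
for large $m$; the right-hand side is eventually decreasing. There are constants $\epsilon\in(0,1/2)$ and $p_*\in(0,1)$, and sequences $A_u>0$, $\phi_u\in\mathbb R$ and $\mu_u\asymp u^{\beta-1}$, such that, as $u\to\infty$,
\begin{equation}\label{eq:osc}
S(v)=A_ue^{-\mu_u(v-u)}\left\{1+\epsilon\cos\left(\phi_u+\frac{By}{2\sqrt{p_*}}\right)+o(1)\right\}
\end{equation}
uniformly over integers $v=u+y\sqrt u$ with $y\geq0$ bounded. Neither $p_*$ nor $\mu_u$ depends on $B$.
\end{lemma}

\begin{proof}
By continuity, we may choose $x\in[u,u/p]$ such that
\[
xp_u=u,\qquad\text{where}\quad\theta=a\beta x^{\beta-1},\quad p_u=1-qe^{-\theta}.
\]
Then $p_u\to p_*$, where $p_*=p$ if $\beta<1$ and $p_*=1-qe^{-a}$ if $\beta=1$. Put $\mu_u=\log\{(e^\theta-q)/p\}\asymp u^{\beta-1}$.

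Let $\tau$ be the index of the $v$th success in trials with success probability $p_u$. Then $K_m(v)e^{-\theta m}=e^{-\mu_uv}P(\tau=m)$, and \eqref{eq:rep} becomes
\[
S(v)=e^{-ax^\beta+\theta x-\mu_uv}\,E\left[e^{\eta(\tau)}\left\{1+\tfrac12\cos(B\sqrt\tau)\right\}\right],
\]
where $\eta(m)=ax^\beta+\theta(m-x)-am^\beta\geq0$.

We first show that $Ee^{\eta(\tau)}\to1$. If $\beta=1$, then $\eta=0$. Otherwise, put $Z=(\tau-x)/\sqrt u$ and $V=\min(Z^2,\sqrt u\,|Z|)$. The inequality
\[
1+\beta(s-1)-s^\beta\leq C\min\{(s-1)^2,|s-1|\},\qquad s\geq0,
\]
gives $\eta(\tau)\leq C'u^{\beta-1}V$. The variable $\tau$ is a sum of $v$ independent geometric variables with success probability $p_u\geq p$, and $EZ=y/p_u$ is bounded. By Bernstein's inequality, $P(V>s)\leq C_1e^{-c_1s}$ with constants independent of $u$ and $v$. Hence $Ee^{\eta(\tau)}\to1$. Since $\eta\geq0$, the factor $e^{\eta(\tau)}$ can be dropped from the expectation at a cost $o(1)$.

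Along any sequence on which $y$ converges, the central limit theorem shows that $Z$ is asymptotically normal with mean $y/p_*$ and variance $(1-p_*)/p_*^2$. Therefore $\sqrt\tau-\sqrt x$ is asymptotically normal with mean $y/(2\sqrt{p_*})$ and variance $(1-p_*)/(4p_*)$. Evaluating its characteristic function at $B$ gives \eqref{eq:osc}, with $\phi_u=B\sqrt x$ and $\epsilon=\frac12\exp\{-B^2(1-p_*)/(8p_*)\}$. Uniformity follows by passing to subsequences.
\end{proof}

\begin{theorem}\label{thm:param}
Let $c>0$.
\begin{enumerate}
\item[(i)] Let $1/2<\beta\leq1$ and $d_n=c(\log n)^{1-1/(2\beta)}$. There are $X\in\mathcal C_\beta(p)$ and $\delta>0$ such that $P\{\Err_n(\tilde S,d_n)>\delta\}\to1$ for every estimator $\tilde S$ that is log-convex or log-concave beyond the sample maximum.
\item[(ii)] There is $N$ with $Ee^{c\sqrt N}<\infty$ such that, for $X=p\circ N$, the total variation distance from the law of $X-u\mid X\geq u$ to the D-GPD and GZD families stays bounded away from zero as $u\to\infty$.
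\end{enumerate}
\end{theorem}

\begin{proof}
Take $N$ as in Lemma \ref{le:osc}, and suppose that $By_0\geq24\pi$. The window
\[
\mathcal W_u=[u+y_0\sqrt u/2,\ u+y_0\sqrt u]
\]
then spans at least three periods of the cosine in \eqref{eq:osc}. For large $u$ it contains four integers at which the cosine is, in order, $1,-1,1,-1$ up to $o(1)$. Consider a function within relative error $\epsilon/2$ of $S$ on $\mathcal W_u$, and divide it by $A_ue^{-\mu_u(v-u)}$. At these four points the quotient is above, below, above and below one. Such a function is therefore neither log-convex nor log-concave on $\mathcal W_u$.

For (i), take $a=1$. By \eqref{eq:compare}, $H(u)\asymp u^\beta$, and by \eqref{eq:osc}, $\lambda_u=\mu_u+o(1)$. Thus $X\in\mathcal C_\beta(p)$. Let $u=U(\log n)$. By \eqref{eq:compare}, eventually $u^\beta\leq2\log n$, so that $\mu_u\sqrt u\leq C(\log n)^{1-1/(2\beta)}$ with $C$ independent of $B$. Choose $y_0=c/(2C)$ and then $B=24\pi/y_0$. On $\mathcal W_u$,
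\[
\log\{nS(v)\}=-y\mu_u\sqrt u+O(1).
\]
This is eventually at least $-d_n$, so the window enters the definition of $\Err_n(\tilde S,d_n)$. It also tends to $-\infty$ uniformly, so the window lies beyond the sample maximum with probability tending to one. The claim follows with $\delta=\epsilon/2$.

For (ii), take $\beta=1/2$, $B=1$, $a>\max(1,c)$ and $y_0=24\pi$. Then $Ee^{c\sqrt N}<\infty$. Since $\mu_u\sqrt u$ is bounded, there is $c_0>0$ such that $S(v)/S(u)\geq c_0$ on $\mathcal W_u$ for large $u$. A law within total variation distance $c_0\epsilon/2$ of the exceedance law would approximate $S(v)/S(u)$ on $\mathcal W_u$ within relative error $\epsilon/2$. By the first paragraph, it cannot be a D-GPD or a GZD.
\end{proof}

Our results concern the reported count $X$, and they are asymptotic. The constants $6$ and $12$ in the construction of \eqref{eq:est} were chosen to shorten the proof, and we make no claim about performance at practical sample sizes. It remains open whether the exceptional sample sizes can be recognized, at least in part, from the data, and what depth is attainable for tails so light that \eqref{eq:hazard} fails.

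\end{document}
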